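# A Short Proof of the Relationship Between Local Information Privacy and Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang, Seif, Tandon and Li showed how to convert between pure local information privacy (LIP) and pure local differential privacy (LDP) for a finite input alphabet and a prior of full support. In this paper, we give a short proof of their theorem and of its closed-form companion, with the same constants. When a leakage $\ell$ is measured by $e^{\ell}-1$, the LIP leakage of each output lies between $P_{\min}$ and $1-P_{\min}$ times its LDP leakage, where $P_{\min}$ is the smallest prior probability. The two sides of this inequality give the two conversions. In the same setting, we solve the optimization problem in their theorem. The solution shows that their closed-form bound is exact whenever the input alphabet has at least three symbols.**

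***Index Terms*—Local information privacy, local differential privacy, information-theoretic privacy.**

## I. Introduction

Users who do not trust a data collector can protect themselves by randomizing their data before sending it. Local differential privacy (LDP) [1] measures this protection without reference to a prior: it limits the ratio between the likelihoods of an output under any two inputs. When a prior is available, one may instead limit the ratio between posterior and prior. This criterion was proposed for the central setting in [2], and its local form, local information privacy (LIP), was studied in [3]. Conversions between the two notions allow a guarantee proved for one to be used for the other.

Existing conversions fall into two groups: 1) those that ignore the prior, and 2) those that depend on it. In the first group, $\epsilon$-LDP implies $\epsilon$-LIP, and $\epsilon$-LIP implies $2\epsilon$-LDP [3]. The latter implication was extended to unequal upper and lower budgets in [4]. The central result of the second group is Theorem 1 of Jiang, Seif, Tandon and Li [5], which tightens both implications and is accompanied by a closed-form bound [5, Proposition 1]. Later work treats the two sides of the LIP constraint separately, as pointwise maximal leakage [6] and pointwise maximal cost [7], and bounds each side in terms of the other [8].

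In this paper, we show that the prior-dependent conversions of [5] are the two halves of one inequality.

### A. Contributions

All results concern pure privacy ($\delta=0$), a finite input alphabet and priors of full support.

(1) We give a self-contained proof of Theorem 1 and Proposition 1 of [5]. It uses three numbers per output: the smallest likelihood, the largest likelihood and the average likelihood.

(2) We solve the optimization problem of [5, Theorem 1]. The closed form of [5, Proposition 1], presented there as a looser bound, is exact for three or more input symbols. We also give the exact value for two symbols. These statements are not needed for (1).

(3) We recover the bounded-prior and composition theorems of [5] as corollaries.

### B. Paper Organization

Section II gives the definitions, the main theorem and its proof, and compares the proof with earlier arguments. Section III presents the exact constants and the corollaries, whose proofs are in the Appendices. Section IV concludes.

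## II. Local Information Privacy and Its Relationship With LDP

The raw data $X$ takes values in $\mathcal X=\{1,\dots,n\}$, where $n\ge2$. Its prior $\mathbf P$ has mass function $P_X$, and
$$p\triangleq P_{\min}=\min_{x\in\mathcal X}P_X(x)>0 .$$
A mechanism $\mathcal M$ releases a discrete output $Y$ according to $P_{Y|X}$, so that $P_Y(y)=\sum_xP_X(x)P_{Y|X}(y|x)$. An output with $P_Y(y)=0$ occurs under no input and is discarded.

### A. Background on Privacy Definitions

Define the leakages of an output $y$ by
$$\ell_{\mathsf{LDP}}(y)=\ln\frac{\max_xP_{Y|X}(y|x)}{\min_xP_{Y|X}(y|x)},\qquad
\ell_{\mathsf{LIP}}(y)=\max_{x}\left|\ln\frac{P_{Y|X}(y|x)}{P_Y(y)}\right| .$$
By Bayes' rule, the second ratio equals $P_{X|Y}(x|y)/P_X(x)$. If some likelihood of $y$ is zero, both leakages are infinite.

*Definition 1 ($\epsilon$-LDP and $\epsilon$-LIP):* Let $0\le\epsilon<\infty$. The mechanism $\mathcal M$ satisfies $\epsilon$-LDP if $\ell_{\mathsf{LDP}}(y)\le\epsilon$ for all $y$. It satisfies $\epsilon$-LIP if $\ell_{\mathsf{LIP}}(y)\le\epsilon$ for all $y$.

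### B. Comparison Between LIP and LDP

*Theorem 1 (Relationship Between LIP and LDP [5, Theorem 1]):*

1) *If $\mathcal M$ satisfies $\epsilon$-LIP, then it satisfies $\tilde\epsilon(\mathbf P)$-LDP, where*
$$
\begin{aligned}
e^{\tilde\epsilon(\mathbf P)}=\ &\max_{r\in\mathbb R^n}\ \max_{x,x'}\ \frac{r_{x'}}{r_x}\\
&\text{s.t. }\ r\ge0,\quad r_1=1,\quad e^{-\epsilon}\max_xr_x\le\sum_xP_X(x)r_x\le e^{\epsilon}\min_xr_x .
\end{aligned}\tag{1}
$$

2) *If $\mathcal M$ satisfies $\epsilon$-LDP, then it satisfies $\ln\big(p+e^{\epsilon}(1-p)\big)$-LIP.*

*Proposition 1 ([5, Proposition 1]): If $\mathcal M$ satisfies $\epsilon$-LIP, then it satisfies $\min\big\{2\epsilon,\ \ln\frac{e^\epsilon-1+p}{p}\big\}$-LDP.*

*Remark 1:* Problem (1) is [5, Eq. (9)], with $r_x$ in place of the likelihood ratio $\mathsf{LR}(y,x,1)$. There the variables also carry the index $y$. This does not change the optimal value: each column of a feasible array is feasible for (1), and a feasible $r$ can be repeated for every $y$. Also, [5, Eq. (9)] is printed without a logarithm. Taking the logarithm, as in (1), gives the stronger statement.

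Both conversions come from the following inequality.

*Lemma 1: For every output $y$,*
$$p\,\big(e^{\ell_{\mathsf{LDP}}(y)}-1\big)\ \le\ e^{\ell_{\mathsf{LIP}}(y)}-1\ \le\ (1-p)\big(e^{\ell_{\mathsf{LDP}}(y)}-1\big).\tag{2}$$

*Proof:* Let $u$ and $v$ be the minimum and maximum of $P_{Y|X}(y|x)$ over $x$, and let $\mu=P_Y(y)\in[u,v]$. If $u=0$, all three terms of (2) are infinite, so let $u>0$. Consider the gaps
$$\mu-u=\sum_xP_X(x)\big(P_{Y|X}(y|x)-u\big),\qquad v-\mu=\sum_xP_X(x)\big(v-P_{Y|X}(y|x)\big).$$
Each sum has nonnegative terms, one of which is at least $p(v-u)$. The gaps add up to $v-u$, so both lie between $p(v-u)$ and $(1-p)(v-u)$. Since $\mu\ge u$,
$$p\,\frac{v-u}{u}\ \le\ \max\left\{\frac{\mu-u}{u},\ \frac{v-\mu}{\mu}\right\}\ \le\ (1-p)\,\frac{v-u}{u}.$$
This is (2), because $e^{\ell_{\mathsf{LDP}}(y)}=v/u$ and $e^{\ell_{\mathsf{LIP}}(y)}=\max\{\mu/u,\,v/\mu\}$. ∎

*Proof of Theorem 1 and Proposition 1:* Fix $y$, and keep the notation $u,\mu,v$.

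Under $\epsilon$-LDP, the right half of (2) gives
$$e^{\ell_{\mathsf{LIP}}(y)}\le1+(1-p)(e^\epsilon-1)=p+e^\epsilon(1-p),$$
which is part 2).

Under $\epsilon$-LIP, we have $e^{-\epsilon}v\le\mu\le e^\epsilon u$. Dividing by $P_{Y|X}(y|1)>0$ shows that $r_x=P_{Y|X}(y|x)/P_{Y|X}(y|1)$ is feasible for (1). Its objective value is $v/u$, which gives part 1). The same two inequalities give $v/u\le e^{2\epsilon}$, and the left half of (2) gives $v/u\le1+(e^\epsilon-1)/p$. This is Proposition 1. ∎

*Remark 2:* The proof is unchanged if $y$ is replaced by a measurable set of outputs of positive probability. It therefore also covers the event-based definitions of [5] with $\delta=0$ and an arbitrary output space. Conditioning on a set of inputs adds no constraint, since it produces an average of likelihoods, which lies in $[u,v]$.

### C. Comparison With Earlier Proofs

The argument in [5, Supplement, Appendix A] expands the LIP ratio as a weighted sum of likelihood ratios, writes one constraint per input, and normalizes the system row by row to reach (1). Proposition 1 is then derived from that program. Part 1) of Theorem 1 is a change of variables in either treatment, and the substance lies in the two explicit bounds.

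The shortest route to those bounds that we know from the literature has four steps:

1. Show that $\epsilon$-LDP gives $\mu/u\le p+(1-p)e^\epsilon$ (see [7, Proposition 3]).
2. Show that $\epsilon$-LDP gives $v/\mu\le\big(p+(1-p)e^{-\epsilon}\big)^{-1}$ (see [6] and [7, Table II]).
3. Prove that the first constant dominates the second.
4. For Proposition 1, show that $u/\mu\ge e^{-\epsilon}$ forces $v/\mu\le\big(1-e^{-\epsilon}(1-p)\big)/p$ [8, Proposition 2], and divide.

These steps are elementary, but they involve three different bounds and a comparison. Lemma 1 replaces them with one symmetric estimate on two gaps. Subtracting $1$ from each ratio makes both conversions linear, and the observation $\mu\ge u$ removes the need for step 3.

The gap estimate itself is not new. It is the familiar step in the convergence proof for positive stochastic matrices [9, Ch. IV], and its two halves are rearrangements of Propositions 1 and 2 of Grosse *et al.* [8], the closest earlier work. Our contribution is to put it in the form (2), from which both directions can be read at once.

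## III. Tightness and Further Properties

### A. Exact Values of the Conversions

In [5], problem (1) is evaluated numerically. The next Theorem gives its value.

*Theorem 2 (Exact Conversions): Let $a=e^\epsilon$. Then*
$$
e^{\tilde\epsilon(\mathbf P)}=
\begin{cases}
1+\dfrac{a-1}{p}, & p\ge\dfrac1{1+a},\\[2ex]
a^2, & p<\dfrac1{1+a},\ n\ge3,\\[2ex]
1+\dfrac{a-1}{1-ap}, & p<\dfrac1{1+a},\ n=2 .
\end{cases}\tag{3}
$$
*For every $\mathbf P$ and $\epsilon$, each of the two bounds in Theorem 1 is attained by a mechanism with binary output.*

The proof is given in Appendix A. Since $a^2=1+(a-1)(1+a)$, the first two cases of (3) agree with Proposition 1. That bound is therefore exact for all $n\ge3$.

*Example 1:* Consider the two priors used in [5, Fig. 2].

- For $[0.01,0.33,0.33,0.33]$, we have $\tilde\epsilon=2\epsilon$ when $\epsilon\le\ln99$, and $\tilde\epsilon=\ln(100e^\epsilon-99)$ otherwise.
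- For $[0.25,0.25,0.25,0.25]$, we have $\tilde\epsilon=2\epsilon$ when $\epsilon\le\ln3$, and $\tilde\epsilon=\ln(4e^\epsilon-3)$ otherwise.

### B. Bounded Priors and Composability

We next recover two further results of [5]. Their proofs are in Appendix B.

*Corollary 1 ([5, Theorem 2]): Let $\mathscr P$ be a nonempty family of full-support priors on $\mathcal X$. Let $p_-$ and $p_+$ be the infimum and supremum of $P_{\min}$ over $\mathscr P$. If $\mathcal M$ satisfies $\epsilon$-LDP, then it satisfies $\ln(p_-+e^\epsilon(1-p_-))$-LIP for every prior in $\mathscr P$. If $\mathcal M$ satisfies $\epsilon$-LIP for every prior in $\mathscr P$, then it satisfies $\min\{2\epsilon,\ln\frac{e^\epsilon-1+p_+}{p_+}\}$-LDP.*

*Corollary 2 ([5, Theorem 4]): Let $Y_1,\dots,Y_K$ be conditionally independent given $X$, and suppose that $Y_k$ is released under $\epsilon_k$-LIP for the prior $\mathbf P$. Then the joint release satisfies $\ln(p+e^{\omega}(1-p))$-LIP, where*
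$$\omega=\sum_{k=1}^K\min\left\{2\epsilon_k,\ \ln\frac{e^{\epsilon_k}-1+p}{p}\right\}.$$

## IV. Conclusion

For a finite input alphabet and a full-support prior, the average likelihood of an output stays at least a fraction $P_{\min}$ of the range away from each extreme likelihood. This fact gives both prior-dependent conversions between pure LIP and pure LDP. We also determined the best constants, which agree with the closed forms of [5] for every alphabet with at least three symbols.

## Appendix A: Proof of Theorem 2

Call a vector $w$ *admissible* if $w\in[1/a,a]^n$ and $\sum_xP_X(x)w_x=1$. Up to positive scaling, the feasible vectors of (1) are exactly the admissible vectors. Hence $e^{\tilde\epsilon(\mathbf P)}$ is the maximum of $R(w)=\max_xw_x/\min_xw_x$ over this compact set.

Given an admissible $w$, define a mechanism with outputs $\{0,1\}$ by $P_{Y|X}(1|x)=w_x/(1+a)$. Then $P_Y(1)=1/(1+a)$, and
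$$\frac{P_{Y|X}(1|x)}{P_Y(1)}=w_x,\qquad \frac{P_{Y|X}(0|x)}{P_Y(0)}=\frac{1+a-w_x}{a}\in\left[\frac1a,\ 1+\frac{a-1}{a^2}\right]\subseteq\left[\frac1a,\ a\right].$$
This mechanism satisfies $\epsilon$-LIP and has $e^{\ell_{\mathsf{LDP}}(1)}=R(w)$. Thus the bound in part 1) of Theorem 1 is attained, and Proposition 1 gives
$$R(w)\le\min\{a^2,\ 1+(a-1)/p\}.$$
Let $x_0$ be an input with $P_X(x_0)=p$.

*Case 1: $p\ge1/(1+a)$.* Put $w_{x_0}=\big(1+(a-1)/p\big)/a$, and $w_x=1/a$ for $x\ne x_0$. The mean is $1$, and $w_{x_0}\le a$ because $1/p\le1+a$. So $w$ is admissible, and $R(w)=1+(a-1)/p$.

*Case 2: $p<1/(1+a)$ and $n\ge3$.* Let $x_1$ be a least likely input other than $x_0$. A third input is at least as likely, so $P_X(x_1)\le1/2$. Put $w_{x_0}=a$, $w_{x_1}=1/a$, and $w_x=t$ for all other $x$.

At $t=1/a$, the mean is $1/a+p(a-1/a)\le1$. At $t=a$, the mean is at least $(a+1/a)/2\ge1$. By continuity, some $t\in[1/a,a]$ makes $w$ admissible, and then $R(w)=a^2$.

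*Case 3: $p<1/(1+a)$ and $n=2$.* Here $ap<1$. Write $s=w_{x_0}\in[1/a,a]$, so that the other coordinate is $t=(1-ps)/(1-p)$. The ratio $s/t$ increases with $s$. Evaluating at $s=a$ and at $s=1/a$ gives
$$\frac st\le1+\frac{a-1}{1-ap},\qquad \frac ts\le1+\frac{a-1}{1-p}\le1+\frac{a-1}{1-ap}.$$
The first bound is attained at $s=a$. This choice is admissible: $t\le1$, and $t\ge1/a$ because
$$a(1-ap)-(1-p)=(a-1)\big(1-p(1+a)\big)\ge0 .$$
This proves (3).

For part 2) of Theorem 1, take the binary mechanism with $P_{Y|X}(1|x_0)=1/(1+a)$ and $P_{Y|X}(1|x)=a/(1+a)$ for $x\ne x_0$. It satisfies $\epsilon$-LDP, and $P_Y(1)/P_{Y|X}(1|x_0)=p+a(1-p)$. ∎

## Appendix B: Proof of Corollaries 1 and 2

For Corollary 1, apply part 2) of Theorem 1 and Proposition 1 to each prior in $\mathscr P$. Both bounds are continuous and nonincreasing in $P_{\min}$. The first is therefore at most its value at $p_-$. The second bounds the LDP leakage, which does not depend on the prior, so we may pass to its infimum, which is its value at $p_+$.

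For Corollary 2, conditional independence makes each likelihood ratio of the joint release a product of $K$ individual likelihood ratios. By Proposition 1, the joint release satisfies $\omega$-LDP. Part 2) of Theorem 1 completes the proof. ∎
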